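# Uniformly P variational inequalities over time-varying digraphs: a dimension-free algorithm and a stretched-exponential deterministic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities on a product of compact convex sets, where each agent knows one block of the mapping and one factor of the set. The mapping need not be monotone. It is assumed to be Lipschitz and uniformly P, with known constants whose ratio $\kappa$ is measured in the block maximum norm. We give a constant-stepsize projection algorithm that converges geometrically over every uniformly jointly strongly connected sequence of digraphs. It reaches relative accuracy $\varepsilon$ with $\exp(O(\kappa^{1/2}))\log(1/\varepsilon)$ evaluations per agent, whatever the number of agents and the dimension. We then prove that, for deterministic algorithms, any bound of this kind must be exponential in a power of $\kappa$. If the number of agents is sufficiently large in terms of $\kappa$, constant accuracy requires $\exp(\Omega(\kappa^{1/6}))$ rounds of local evaluations, even with derivatives and unlimited communication. The number of agents in this lower bound comes from Ramsey's theorem and is very large.

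**Keywords** Variational inequality · Distributed computation · Uniformly P mapping · Oracle complexity

## 1 Introduction

Given a set $K\subset\mathbb R^N$ and a mapping $F\colon K\to\mathbb R^N$, the problem $\mathrm{VI}(K,F)$ asks for a point $x^*\in K$ with

$$(y-x^*)^{\mathrm T}F(x^*)\ge0,\quad\forall y\in K.\tag{1}$$

In many equilibrium models, $K=K_1\times\cdots\times K_n$ and $F=\mathrm{col}(F_1,\dots,F_n)$, and the pair $(K_i,F_i)$ is private to agent $i$ [1, 2].

For monotone $F$, this model has a well-developed theory, with geometric rates over networks [3, 4] and recent faster methods [5, 6]. Strongly monotone problems can be solved with $O(\kappa\log(1/\varepsilon))$ evaluations of $F$, up to a logarithmic factor in the Euclidean condition number $\kappa$ [7]. This bound does not involve the size of the problem, which is what makes projection methods suitable for large systems.

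Zhang, Tang, Tu and Hong [8] formulated the model over time-varying unbalanced digraphs, and closed by asking for efficient algorithms without monotonicity. Their setting suggests which condition should replace it. Imbalance gives unequal weights to the terms $(x_i-y_i)^{\mathrm T}(F_i(x)-F_i(y))$, whereas monotonicity controls only their unweighted sum. (For this reason, the estimate of $\Delta_1$ in the proof of Theorem 1 of [8] does not follow from monotonicity alone, and we do not use it.) A condition that survives positive reweighting is that the *largest* of these terms is bounded below by a multiple of $\|x-y\|^2$. Such mappings are called uniformly P [1, 9].

The uniform P property is a standard condition for existence and uniqueness in partitioned problems [1, 10, 11], but much less is known about computation. Centralized merit function methods use Jacobians [12]. Scutari, Facchinei, Pang and Palomar [13, Sect. 4] treated a subclass with contractive best responses, and stated the design of distributed algorithms for uniformly P games as an open problem. Related complexity results include exponential lower bounds for general fixed points [14], a polynomial query bound for maximum-norm contractions [15], and a superpolynomial lower bound for unique sink orientations [16]. These concern other classes or other oracles. They do not say whether the two constants of a Lipschitz uniformly P mapping bound the cost of solving (1), or how large such a bound must be.

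We address both questions. Here $\kappa$ is the ratio of the two constants in the block maximum norm.

- A projection algorithm with $O(\sqrt\kappa)$ stored iterates solves every Lipschitz uniformly P problem over uniformly jointly strongly connected digraphs. It halves the residual every $\exp(O(\kappa^{1/2}))$ iterations, independently of $n$ and $N$ (Theorem 1). This answers the question of [13] for Lipschitz mappings on compact sets.
- For sufficiently large $n$, every deterministic algorithm needs $\exp(\Omega(\kappa^{1/6}))$ rounds of local evaluations (Theorem 2). The agents may evaluate at different points, use derivatives, and communicate without limit. Hence the polynomial dimension-free guarantees of the monotone theory have no deterministic counterpart for this class.

We know of no earlier bound of either kind. The algorithm nests proximal steps [17] along a regularization path, as in the classical method of continuity. Regularization beyond monotonicity was studied in [18], and several simultaneous anchors appear in [19] for optimization. The lower bound uses a resisting oracle in the sense of [20]. Its mappings are nonlinear versions of the P-matrices that arise from stochastic and discounted games [21, 22]. The new steps in the lower bound are Lemmas 6 and 8.

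Section 2 collects notation and tools. Section 3 gives the model and the algorithm, and Sect. 4 proves both bounds. Applications, an example and open questions follow in Sects. 5–7.

## 2 Preliminaries

### 2.1 Convex analysis

Write $x=\mathrm{col}(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{N_i}$. The Euclidean norm of a block is $|x_i|$, and

$$\|x\|=\max_i|x_i|.$$

For a scalar $a$, let $a_+=\max\{a,0\}$. If $K$ is a product of closed convex sets, the projection $\Pi_K$ acts blockwise and is nonexpansive for $\|\cdot\|$. The normal cone $N_K(x)$ is the product of the cones $N_{K_i}(x_i)$, each of which is a monotone operator. Also, $x=\Pi_K(y)$ if and only if $y-x\in N_K(x)$.

A pseudometric is a metric that may vanish on distinct points. We write $B(c,r)$ for a closed ball. Maxima and minima of $\ell$-Lipschitz real functions are $\ell$-Lipschitz.

**Lemma 1** (McShane [23]) *An $\ell$-Lipschitz real function on a subset of a metric space has an $\ell$-Lipschitz extension to the whole space.*

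### 2.2 Graph theory

In a digraph on $\{1,\dots,n\}$, an edge $(i,j)$ lets agent $j$ hear agent $i$. A sequence of digraphs is uniformly jointly strongly connected with period $\varrho$ if the union of any $\varrho$ consecutive members is strongly connected. The connectivity assumption of [8] implies this property.

**Lemma 2** (Ramsey [24]) *For all positive integers $a$ and $b$, every coloring with $a$ colors of the edges of a sufficiently large complete graph contains a monochromatic complete subgraph on $b$ nodes.*

## 3 Computing model and algorithm

Let each $K_i$ be nonempty, compact and convex, and let $D$ be the diameter of $K$ in the norm $\|\cdot\|$.

**Assumption 1** There are known constants $0<\mu\le L$ such that, for all $x,y\in K$,

$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \max_i\,(x_i-y_i)^{\mathrm T}(F_i(x)-F_i(y))\ge\mu\|x-y\|^2.\tag{2}$$

**Assumption 2** The communication digraphs are uniformly jointly strongly connected with period $\varrho$.

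Put $\kappa=L/\mu$. Every Lipschitz strongly monotone mapping satisfies Assumption 1 for some constants, although a merely strictly monotone one need not. A solution $x^*$ exists by continuity and compactness [1], and Lemma 3 below shows that it is unique.

Choose

$$\tau=\frac1{2L},\qquad M=\lceil8\sqrt{2\kappa}\,\rceil,\qquad \alpha_j=\frac{2(M-j)+1}{M^2},\quad j=1,\dots,M.$$

The weights $\alpha_j$ sum to one, and $12\le M\le13\sqrt\kappa$. Let $k_j=2^{j-1}\lfloor k/2^{j-1}\rfloor$. Starting from any $x(-1)\in K$, set $x(0)=\Pi_K(x(-1)-\tau F(x(-1)))$. Agent $i$ then runs

$$x_i(k+1)=\Pi_{K_i}\Big(\sum_{j=1}^M\alpha_jx_i(k_j)-\tau F_i(x(k))\Big),\qquad k\ge0.\tag{3}$$

Thus each agent stores $M$ of its own past iterates, and refreshes the $j$th one every $2^{j-1}$ iterations.

The vector $x(k)$ is assembled by a standard synchronizer (cf. [25]). Blocks carry their iteration numbers. Every agent keeps and forwards the two latest blocks it has from each agent, and performs (3) once it holds all of $x(k)$. No weights, out-degrees or bounds on $\varrho$ are needed, and only iterates are transmitted.

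For the lower bound we allow a much wider class of algorithms. In one *evaluation round*, each agent $i$ chooses its own point $x^i\in K$ and learns $F_i(x^i)$. If $F$ is smooth, it also learns all derivatives of $F_i$ at $x^i$. The points and the final output may be arbitrary deterministic functions of all earlier answers to all agents. An iteration of (3), or of the algorithm in [8], takes one evaluation round.

Our analysis of (3) uses the residuals of regularized problems. For $t\ge0$, $g\in\mathbb R^N$ and $x\in K$, define

$$e_t(x,g)=\min\{\|F(x)+tx-g+\xi\| : \xi\in N_K(x)\}.$$

Then $x$ solves (1) exactly when $e_0(x,0)=0$.

**Lemma 3** *Under Assumption 1, for all $x,y\in K$,*

$$\max\{\mu,2\sqrt{\mu t}\}\,\|x-y\|\le e_t(x,g)+e_t(y,g).$$

*Proof* Let $x\ne y$, let $i$ attain the maximum in (2), and put $s=|x_i-y_i|$. Then $0<s\le\|x-y\|$. Subtract the $i$th blocks of the two minimizing residual vectors and multiply by $x_i-y_i$. Since $N_{K_i}$ is monotone,

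$$s\,(e_t(x,g)+e_t(y,g))\ge\mu\|x-y\|^2+ts^2.$$

After division by $s$, the right side is at least $\mu\|x-y\|$ and at least $2\sqrt{\mu t}\,\|x-y\|$. □

## 4 Performance analysis

### 4.1 Dimension-free convergence

**Theorem 1** *Under Assumptions 1 and 2, algorithm (3) satisfies*

$$\|x(k)-x^*\|\le5M\kappa D\,2^{-\lfloor k/2^M\rfloor},\qquad k\ge0.$$

*All blocks of $x(k)$ are computed within $(k+1)(n-1)\varrho$ communication steps. For $0<\varepsilon\le1/2$, error $\varepsilon D$ is reached with at most $1+2^M\lceil\log_2(5M\kappa/\varepsilon)\rceil$ evaluations per agent.*

*Proof* For $0\le j\le M$, put

$$t_j=\frac1\tau\sum_{l>j}\alpha_l=\frac{(M-j)^2}{\tau M^2},\qquad g_j(k)=\frac1\tau\sum_{l>j}\alpha_lx(k_l).$$

We claim that, whenever $2^j$ divides $k$,

$$e_{t_j}(x(k+2^j),g_j(k))\le\tfrac12e_{t_j}(x(k),g_j(k)).\tag{4}$$

For $j=0$, write $x=x(k)$, $y=x(k+1)$ and $g=g_0(k)$. Then $y=\Pi_K(\tau(g-F(x)))$. Since $x=\Pi_K(x+\tau\xi)$ for every $\xi\in N_K(x)$, we have $\|y-x\|\le\tau e_{t_0}(x,g)$. Moreover, $g-F(x)-y/\tau\in N_K(y)$. Hence $e_{t_0}(y,g)\le L\|y-x\|$, which gives (4).

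Now let $j\ge1$, $g=g_j(k)$ and $h=\alpha_j/\tau=t_{j-1}-t_j$. Take $k'\in\{k,k+2^{j-1}\}$, and write $x=x(k')$, $y=x(k'+2^{j-1})$ and $e=e_{t_j}(x,g)$. We have

$$g_{j-1}(k')=g+hx,\qquad e_{t_{j-1}}(x,g+hx)=e.$$

By induction, $e_{t_{j-1}}(y,g+hx)\le e/2$. Lemma 3 now yields

$$e_{t_j}(y,g)\le\frac e2+h\|y-x\|\le\frac e2+\frac{h}{2\sqrt{\mu t_{j-1}}}\cdot\frac{3e}2\le\frac{11}{16}e,$$

because $h/(2\sqrt{\mu t_{j-1}})\le1/(M\sqrt{\mu\tau})\le1/8$. Applying this for both values of $k'$ proves (4), since $(11/16)^2<1/2$.

The initial step gives $e_0(x(0),0)\le(L+1/\tau)D=3LD$. By (4) with $j=M$,

$$e_0(x(q2^M),0)\le\bar e_q:=3LD\,2^{-q}.$$

The induction also shows that every dyadic subinterval of $[q2^M,(q+1)2^M]$ starts with a residual, at its own level, of at most $\bar e_q$. By (4) and Lemma 3, the iterate moves by at most $3\bar e_q/(2\mu)$ between the ends of such a subinterval. Any $k$ with $\lfloor k/2^M\rfloor=q$ is reached from $q2^M$ through at most $M$ of them. Therefore

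$$\|x(k)-x^*\|\le(1+3M/2)\bar e_q/\mu\le5M\kappa D\,2^{-q}.$$

Finally, while some agent still needs $x(k)$, nobody can compute a block of $x(k+2)$. So no block of $x(k)$ is discarded during that time. The set of agents holding a given block grows every $\varrho$ steps until it contains everyone. Each iteration thus takes at most $(n-1)\varrho$ steps. □

**Remark 1** The proof applies unchanged if $\|\cdot\|$ is the Euclidean norm throughout, including in (2).

### 4.2 A resisting oracle

From here to the end of Sect. 4, all blocks are scalar and $K=[0,1]^n$. Fix $0<\gamma\le1$ and put

$$b=\frac1{1+\gamma},\qquad\beta=1-\frac\gamma4.$$

Note that $b<\beta<1$. Let $\mathcal F_\gamma$ consist of the mappings

$$F=(I-W')\circ(I-W)^{-1},$$

where $W,W'\colon\mathbb R^n\to\mathbb R^n$ are $C^\infty$ and $\beta$-Lipschitz, and $W_i\le W_i'\le W_i+1$ for all $i$. Equivalently,

$$F(x)=x-(W'-W)(z),\qquad z=x+W(z).\tag{5}$$

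An evaluation reveals the difference $W'-W$, but not $W$ or the hidden state $z$.

**Lemma 4** *Every $F\in\mathcal F_\gamma$ is $C^\infty$, has a zero in $K$, and satisfies (2) with $L=8/\gamma$ and $\mu=\gamma^2/64$.*

*Proof* The contraction principle and the inverse function theorem show that $I-W$ is a smooth diffeomorphism. Let $x,\tilde x$ have hidden states $z,\tilde z$, and put $s=\|z-\tilde z\|$. Then

$$\gamma s/4\le\|x-\tilde x\|\le2s,\qquad\|F(x)-F(\tilde x)\|\le2s.$$

Choose $i$ with $|z_i-\tilde z_i|=s$. Both $x_i-\tilde x_i$ and $F_i(x)-F_i(\tilde x)$ have the sign of $z_i-\tilde z_i$ and magnitude at least $\gamma s/4$. This proves (2). If $z^*$ is the fixed point of $W'$, then $(W'-W)(z^*)\in K$ is a zero of $F$. □

The next lemma lets us choose the hidden function of an agent after its answers have been given.

**Lemma 5** *Let $T\ge1$ and $\epsilon>0$. Let $z^1,\dots,z^l$, with $l\le T$, be points of a finite-dimensional normed space. Let $y_1,\dots,y_l\in[0,1]$ satisfy $|y_a-y_c|\le b\|z^a-z^c\|$. Suppose that $V,V'$ are $b$-Lipschitz real functions with $|(V'-V)(z^a)-y_a|\le\epsilon$ for all $a$. Then there are smooth $\beta$-Lipschitz real functions $U,U'$ such that*

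$$U\le U'\le U+1,\qquad|U-V|\le3T\epsilon,\qquad U'-U=y_a\ \text{near each }z^a.$$

*Proof* Give the arc $(a,c)$ the length

$$\ell(a,c)=b\|z^a-z^c\|-(y_c-y_a)_+\ge0.$$

Using $V$ when $y_c\le y_a$, and $V'$ otherwise, we get $\ell(a,c)\ge V(z^c)-V(z^a)-2\epsilon$. Let $\omega_c$ be the minimum over $a$ of $V(z^a)$ plus the shortest-path distance from $a$ to $c$. A shortest path needs fewer than $T$ arcs, so $|\omega_c-V(z^c)|\le2T\epsilon$. Also $\omega_c-\omega_a\le\ell(a,c)$. Hence both $\omega_a$ and $\omega_a+y_a$ are $b$-Lipschitz functions of $z^a$.

Since $b<\beta$, for small enough $\sigma\in(0,\epsilon/2]$ these values define two $\beta$-Lipschitz functions on $\bigcup_aB(z^a,\sigma)$ that are constant on each ball. Extend both by Lemma 1. Truncate the first between $V-2T\epsilon-\sigma$ and $V+2T\epsilon+\sigma$, and call it $U$. Truncate the second between $U$ and $U+1$, and call it $U'$. Neither truncation changes the values on the balls. Convolving both with one smooth probability density supported in $B(0,\sigma/2)$ finishes the proof. □

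On a finite pseudometric space $(P,d)$, a *profile* is a $\frac12$-Lipschitz function $u\colon P\to[0,1]$. A *companion* of $u$ is a function $w\colon P\to\mathbb R$ such that $w$ and $w+u$ are both $1$-Lipschitz.

In the next lemma, the points of $P$ stand for queries. A profile describes possible values of $W_i'-W_i$, and a companion describes possible values of $W_i$. The number $X_u(p)$ is, up to rounding, the coordinate that query $p$ assigns to an agent whose answers follow $u$.

**Lemma 6** *For every integer $T\ge1$ and every $\zeta>0$, there is $n_0=n_0(\gamma,T,\zeta)$ with the following property. Take $n\ge n_0$ and a deterministic algorithm that uses $T-1$ evaluation rounds and outputs a point of $K$. Then there exist $F\in\mathcal F_\gamma$, a finite pseudometric space $(P,d)$ whose points are assigned rounds in $\{1,\dots,T\}$, a point $c^*\in P$, and numbers $X_u(p)$ for all profiles $u$ and points $p$, such that:*

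*(i) $X_u(p)$ depends on $u$ only through its values at points of rounds earlier than that of $p$.*

*(ii) For every companion $w$ of $u$ and all $p,q\in P$,*

$$X_u(q)-X_u(p)+w(q)-w(p)\le(1+\gamma)d(p,q)+\zeta.$$

*(iii) If $\hat x$ is the output on $F$, then for every profile $u$ some agent $i$ satisfies*

$$|F_i(\hat x)-X_u(c^*)+u(c^*)|\le\zeta.$$

*Proof* Add a round $T$ in which every agent queries $\hat x$. Let $\delta$ be the reciprocal of a large integer, and put $\eta=8\delta/\gamma$ and $E=6T^2\eta$. We take $\delta$ so small that $10TE\le\zeta$. Let $\Lambda=\{0,\delta,\dots,1\}$, and let $[\,\cdot\,]$ denote rounding down to $\Lambda$. Write $x^i(a)$ for the query of agent $i$ in round $a$.

*Open and closed agents.* All agents are initially open. An agent becomes closed when its functions $W_i,W_i'$ are fixed. Some closed agents are *pivots*, and $C$ denotes the current set of pivots. The functions of an agent depend only on the coordinates of pivots chosen before it was closed.

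Hence the equations $z_j=x_j+W_j(z)$, $j\in C$, define a vector $z(x)\in\mathbb R^C$, which is $(4/\gamma)$-Lipschitz in $(x_j)_{j\in C}$. As $C$ grows, $z(x)$ keeps its old coordinates and gains new ones. For empty $C$, the space $\mathbb R^C$ is a single point.

Closed agents are answered according to (5). In round $a$, an open agent $i$ is told that $F_i(x)=x_i-y_i(a)$ near $x^i(a)$, where $y_i(a)\in[0,1]$ and

$$|y_i(a)-y_i(a')|\le b\|z(x^i(a))-z(x^i(a'))\|.\tag{6}$$

This inequality persists as $C$ grows. We may therefore *dismiss* an open agent at any time, that is, close it without making it a pivot. To do so, apply Lemma 5 with $V=0$ and with $V'$ a $b$-Lipschitz extension of its values $y_i(a)$. All its earlier answers, including derivatives, remain correct.

*Types.* Let $P_k$ be the set of words over $\Lambda$ of length less than $k$. A word of length $a-1$ is assigned round $a$. Before round $k$, the open agents form an ordered list of rows. Each row has exactly one agent of each *type* $s\in\Lambda^{k-1}$. Initially there are $n$ rows of one agent each.

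A function $u\colon P_k\to[0,1]$ determines words $p_1(u),\dots,p_{k+1}(u)$. Here $p_1(u)$ is empty, and $p_{a+1}(u)$ is $p_a(u)$ followed by the letter $[u(p_a(u))]$.

After the queries of round $k$ have been made, we perform three steps.

*Step 1: making the rows alike.* By the pigeonhole principle and Lemma 2, we can retain a sublist of rows with two properties:

- For $j\in C$, the value $[x^i_j(k)]$ depends only on $j$ and the type $p$ of $i$. Call it $x_j(p)$.
- If $j$ lies in an earlier row than $i$, then $[x^i_j(k)]$ depends only on the types $s$ of $j$ and $p$ of $i$. Call it $X(s,p)$.

For the second property, color each pair of rows by the full table of these rounded values. Dismiss all agents in the other rows. For a word $p$ of round $a\le k$, define

$$X_u(p)=X(p_a(u),p).$$

This definition gives (i).

Every pivot $j$ will carry numbers $x_j(p)$ for all $p\in P_k$. Let $z(p)$ be the hidden state computed from them. We maintain the following property for every open agent $i$ whose type has the prefix $p$ of length $a-1$, where $a\le k$:

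$$[x_j^i(a)]=x_j(p)\ \ (j\in C),\qquad\text{and hence}\quad\|z(x^i(a))-z(p)\|\le\eta/2.\tag{7}$$

Put

$$\rho(p,q)=b\|z(p)-z(q)\|,\qquad S_{u,w}(p,q)=b\,|X_u(p)+w(p)-X_u(q)-w(q)|.$$

The pseudometric $\rho$ is at most $4/\gamma$ and can only increase as $C$ grows.

At the end of round $k$, we will have a pseudometric $d$ on $P_k$ that extends the previous one. For all profiles $u$ on $P_k$ and their companions $w$, it will satisfy

$$d\le\rho\le d+5kE,\qquad S_{u,w}\le d+5kE.\tag{8}$$

In addition, each open agent $i$ of type $p_{k+1}(u)$ will satisfy

$$|y_i(a)-u(p_a(u))|\le a\eta,\qquad a\le k.\tag{9}$$

Assume these statements for round $k-1$. They are empty when $k=1$.

*Step 2: adding pivots.* Give pairs in $P_{k-1}$ their existing length $d$, and all other pairs in $P_k$ the length $\rho$. Define $d$ on $P_k$ as the shortest-path distance, and recompute it whenever $\rho$ changes.

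An excursion between two points of $P_{k-1}$ through new points has length at least their $\rho$-distance, and hence at least their old $d$-distance. So $d$ is unchanged on $P_{k-1}$, and a shortest path needs at most one edge inside $P_{k-1}$. It follows that $d\le\rho$, and that any nonnegative upper bound on $\rho-d$ over $P_{k-1}$ also holds over $P_k$.

Suppose that some profile $u$, companion $w$ and pair $p,q$ satisfy

$$S_{u,w}(p,q)>\rho(p,q)+3E.\tag{10}$$

Let $j$ be the agent of type $p_k(u)$ in the first row. Since $d\le\rho$, Lemma 1 extends $w$ and $w+u$ from the points $z(\cdot)$ to $b$-Lipschitz functions $V$ and $V'$ on $\mathbb R^C$. By (7) and (9),

$$|(V'-V)(z(x^j(a)))-y_j(a)|\le2T\eta,\qquad a<k.$$

Close $j$ by Lemma 5, so that $|W_j-V|\le E$. Make it a pivot with $x_j(\cdot)=X_u(\cdot)$, and dismiss the rest of its row. At every round so far, $j$ lay in an earlier row than all remaining open agents, so (7) is preserved.

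The new coordinate $z_j(\cdot)$ differs from $X_u+w$ by at most $E$ on $P_k$. Thus $\rho(p,q)$ increases by more than $E$. On $P_{k-1}$, the bounds (8) from round $k-1$ show that $\rho\le d+5(k-1)E+2E$, however many pivots are added. The same inequality therefore holds on $P_k$.

Repeat until (10) is impossible. This takes at most $4|P_k|^2/(\gamma E)$ repetitions, and then (8) holds for round $k$.

*Step 3: answering.* Group the rows consecutively into sets of $|\Lambda|$, and dismiss any leftover agents. Within each group, give the rows distinct letters of $\Lambda$, append each letter to the types in its row, and merge the group into one row. For an open agent $i$, let $y_i(k)$ be the projection of its new letter onto

$$J=\{y\in[0,1]:\ |y-y_i(a)|\le b\|z(x^i(k))-z(x^i(a))\|\text{ for all }a<k\}.$$

By (6), the intervals defining $J$ meet pairwise. So $J$ is nonempty and (6) is preserved.

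Suppose that the new type of $i$ is $p_{k+1}(u)$ for a profile $u$. By (7), the earlier cases of (9), and $d\le\rho$, the number $u(p_k(u))$ lies within $k\eta$ of each of these intervals. It therefore lies within $k\eta$ of $J$. It also lies within $\delta$ of the new letter. The projection lies between that letter and any point of $J$, which proves (9) for $a=k$.

*Completion.* The numbers of pivots and of colors are bounded in terms of $\gamma,T,\delta$ alone. Working backward through the $T$ rounds, we can choose $n_0$ so that at least two rows remain at the end. Dismiss the remaining agents. This defines $F\in\mathcal F_\gamma$ consistent with every answer. Take $P=P_T$. Then (8) implies (ii).

All queries in round $T$ equal $\hat x$. By (7), $\rho$ and $d$ vanish between words of that round. Let $c^*$ be any such word. Given a profile $u$, let $i$ be the agent of type $p_{T+1}(u)$ in the first remaining row. Since a later row exists, $[\hat x_i]=X_u(c^*)$. By (9), $|y_i(T)-u(c^*)|\le T\eta$. As $F_i(\hat x)=\hat x_i-y_i(T)$ and $\delta+T\eta\le\zeta$, we obtain (iii). □

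### 4.3 The lower bound

By (iii), a successful algorithm must make $X_u(c^*)$ close to $u(c^*)$ for every profile. We now use (i) and (ii) to build a profile that it fails to follow. First, $X_u$ can change only slowly across regions where $u$ is constant.

**Lemma 7** *In the setting of Lemma 6, let $u$ be a profile, let $q,c\in P$, and put $R=d(q,c)$.*

*(1) If $u$ is constant on $B(c,r)$ for some $r\ge2R$, then $X_u(q)\le X_u(c)+\gamma R+\zeta$.*

*(2) If $u$ attains its maximum $H$ at $q$ and at every $p$ with $R-d(p,c)>d(p,q)/2$, then $X_u(c)\le X_u(q)+\gamma R+\zeta$.*

*Proof* For (1), take $w=\min\{d(\cdot,c),R\}$. Both $w$ and $u$ can differ on a pair only if its points $p,p'$ can be ordered so that $d(p,c)<R$ and $d(p',c)>r$. In that case,

$$|w(p)-w(p')|=R-d(p,c)\le(r-d(p,c))/2\le d(p,p')/2.$$

So $w$ is a companion of $u$. Since $w(q)-w(c)=R$, property (ii) gives (1).

For (2), put $\phi=R-d(\cdot,c)$ and $\psi=d(\cdot,q)/2$. The hypothesis gives

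$$w:=\max\{\phi,\psi\}+H-u=\max\{\phi,\ \psi+H-u\}.$$

The second expression shows that $w$ is $1$-Lipschitz, and the first shows that $w+u$ is. Since $w(q)=0$ and $w(c)\ge R$, property (ii) gives (2). □

The next lemma raises a profile in many small increments. Each increment is placed where no earlier round can detect it, and consecutive increments are joined by Lemma 7.

**Lemma 8** *In the setting of Lemma 6, fix $0<\theta\le1/14$. Let $c\in P$ and $r>0$, and let $u_0$ be a profile with $h_0:=u_0(c)\le1-\theta r$ and*

$$h_0-\tfrac12(d(p,c)-r)_+\le u_0(p)\le h_0,\qquad p\in P.\tag{11}$$

*Let $\nu$ be the number of rounds earlier than that of $c$ which contain a point of $B(c,r)$. For each integer $m\ge0$, there are a profile $u$ and $h\in[0,\theta r]$ such that*

$$u_0+(h-d(\cdot,c)/6)_+\le u\le h_0+h,\tag{12}$$

$$h\ge\theta r\,[(1-\theta)^m-\nu2^{-m}],\tag{13}$$

$$X_u(c)\le X_{u_0}(c)+\gamma mr+2(2^m-1)\zeta.\tag{14}$$

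*Proof* We use induction on $m$. Let $m=0$. If $\nu\ge1$, take $u=u_0$ and $h=0$. If $\nu=0$, take $h=\theta r$ and

$$u=\max\Big\{u_0,\ h_0+\min\big\{h-d(\cdot,c)/6,\ (r-d(\cdot,c))/2\big\}\Big\}.$$

This profile equals $h_0+(h-d(\cdot,c)/6)_+$ on $B(c,r)$ and $u_0$ elsewhere. So (12) and (13) hold, and $X_u(c)=X_{u_0}(c)$ by (i).

Now let $m\ge1$. Choose a point $q$ of earliest round in $B(c,r/2)$, and put $R=d(q,c)$. Let $O$ be the set of points in rounds earlier than that of $q$. Every $o\in O$ satisfies $d(o,c)>r/2$.

Condition (11) also holds with center $q$ and radius $r/2$. The induction hypothesis gives a profile $u'$ and a height $h_1\le\theta r/2$. Put $H=h_0+h_1$ and

$$u_1(p)=\min\Big\{H,\ \min_{o\in O}\big[u'(o)+d(p,o)/2\big]\Big\},$$

where an empty minimum is $+\infty$. Then $u_1$ is a profile, $u_0\le u'\le u_1\le H$, and $u_1(q)=H$. Since $u_1=u'$ on $O$, property (i) gives $X_{u_1}(q)=X_{u'}(q)$.

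We check that Lemma 7(2) applies to $u_1$. Suppose that $R-d(p,c)>d(p,q)/2$, and let $o\in O$. Then

$$d(p,o)\ge d(o,c)-d(p,c)>d(p,q)/2,$$

so $d(o,q)\le3d(p,o)$. If $d(o,c)\le r$, then (12) for $u'$ gives

$$u'(o)\ge H-d(o,q)/6\ge H-d(p,o)/2.$$

If $d(o,c)>r$, then (11) gives

$$u'(o)+d(p,o)/2\ge h_0+(r-d(p,c))/2\ge h_0+r/4\ge H.$$

Thus $u_1(p)=H$, as required. Combining Lemma 7(2) for $u_1$, inequality (14) for $u'$, and Lemma 7(1) for $u_0$, we obtain

$$X_{u_1}(c)\le X_{u_0}(c)+\gamma r+\gamma(m-1)r/2+2^m\zeta.\tag{15}$$

Next, put $r_2=r/2-\theta r$. For any $p\in P$ and $o\in O$, condition (11) and $d(o,c)>r/2$ imply

$$u'(o)+d(p,o)/2\ge h_0-(d(p,c)-r/2)/2\ge H-(d(p,c)-r_2)/2.$$

Hence $u_1(c)=H$, and $u_1$ satisfies (11) with center $c$ and radius $r_2$. Also $H+\theta r_2\le1$. A second use of the induction hypothesis gives a profile $u$ and a height $h_2\le\theta r_2$. Put $h=h_1+h_2\le\theta r$.

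Adding the resulting bound on $X_u(c)-X_{u_1}(c)$ to (15) proves (14). On $B(c,r_2)$ we have $u_1=u_0+h_1$, so (12) is inherited there. Outside this ball, $h-d(\cdot,c)/6\le\theta r-r_2/6\le0$, and (12) follows from $u_0\le u_1\le u\le H+h_2$.

Finally, let $\nu_1,\nu_2$ be the counts in the two uses of the induction hypothesis. Both balls lie in $B(c,r)$. The rounds counted by $\nu_1$ precede that of $q$, while those counted by $\nu_2$ do not. Therefore $\nu_1+\nu_2\le\nu$. Since $r/2+r_2=(1-\theta)r$,

$$h\ge\theta(1-\theta)^mr-\theta\,\frac r2\,\nu\,2^{-(m-1)},$$

which is (13). □

**Theorem 2** *For each integer $m\ge4$, there is $n_0(m)$ with the following property. Let $n\ge n_0(m)$, $K=[0,1]^n$ and $L/\mu\ge(16m)^6$. Suppose that a deterministic algorithm outputs $\hat x$ with $\|\hat x-x^*\|\le1/4$ for every $C^\infty$ mapping satisfying (2). Then it needs at least*

$$\frac{2^m}{16m}$$

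*evaluation rounds in the worst case.*

*Proof* Put $\gamma=1/(32m^2)$, $T=2^{m-2}$ and $\zeta=2^{-m-4}$, and take $n_0$ from Lemma 6. By Lemma 4, the mappings in $\mathcal F_\gamma$ satisfy (2) with Lipschitz constant $256m^2$ and ratio $(8/\gamma)^3=(16m)^6$. After multiplying mappings by a constant, we may assume that the algorithm works for these two constants.

We first show that every algorithm with $T-1$ rounds and output in $K$ leaves

$$\|F(\hat x)\|\ge1/8\tag{16}$$

for some $F\in\mathcal F_\gamma$. Apply Lemma 6, and then Lemma 8 with $c=c^*$, $u_0=0$, $\theta=1/(4m)$ and $r=4m$. Since $\nu\le T$ and $(1-\theta)^m\ge3/4$, we obtain a profile with

$$u(c^*)\ge\tfrac12,\qquad X_u(c^*)\le X_0(c^*)+\tfrac18+2(2^m-1)\zeta.$$

Let $i$ and $j$ be the agents that (iii) provides for $u$ and $0$, respectively. Then

$$F_j(\hat x)-F_i(\hat x)\ge\tfrac12-\tfrac18-2^{m+1}\zeta=\tfrac14,$$

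which proves (16).

Now suppose that $Q$ rounds always suffice for accuracy $1/4$. For $F\in\mathcal F_\gamma$, the output locates the zero $x^*$ in a subcube of $K$ of side $1/2$. On a subcube $a+sK$ containing $x^*$, the rescaled mapping $y\mapsto F(a+sy)/s$ has the same constants and has a zero in $K$. So the algorithm can be repeated.

After $4m$ repetitions, we have a point $\hat x\in K$ with

$$\|F(\hat x)\|\le256m^2\,2^{-4m}<1/8.$$

By (16), $4mQ\ge T$, which is the stated bound. □

Let $\mathcal T(\kappa)$ be the least number of evaluation rounds that suffices, deterministically and for every $n$, to reach accuracy $1/4$ on $[0,1]^n$ under Assumption 1 with $L/\mu=\kappa$. Theorem 1, and Theorem 2 with $m=\lfloor\kappa^{1/6}/16\rfloor$, give the following.

**Corollary 1** *$\mathcal T(\kappa)$ is finite for every $\kappa\ge1$. There are absolute constants $C_1,C_2>0$ such that, for all sufficiently large $\kappa$,*

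$$\exp(C_1\kappa^{1/6})\le\mathcal T(\kappa)\le\exp(C_2\kappa^{1/2}).$$

**Remark 2** The number $n_0(m)$ comes from repeated use of Ramsey's theorem. Theorem 2 therefore limits guarantees that are uniform in $n$, and does not exclude bounds polynomial in both $\kappa$ and $n$. It counts evaluations rather than messages, and its constants refer to the maximum norm. The hard mappings are smooth, but their second derivatives are not uniformly bounded.

## 5 Comparative discussion

We now return to the two applications considered in [8].

### 5.1 Nash equilibria of nonmonotone games

Let player $i$ minimize a cost $J_i(x_i,x_{-i})$ over $K_i$, where $J_i$ is convex and continuously differentiable in $x_i$. The Nash equilibria are the solutions of (1) with $F_i=\nabla_{x_i}J_i$ [1, Proposition 1.4.2].

**Corollary 2** *If the pseudo-gradient $F$ satisfies Assumption 1 and the network satisfies Assumption 2, then (3) converges to the unique Nash equilibrium at the rate in Theorem 1. Theorem 2 remains true for games with scalar actions and smooth costs that are strongly convex in each player's own action.*

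*Proof* The first statement is Theorem 1. For the second, given a hard mapping, set $J_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,\mathrm ds$. Applying (2) to points that differ only in coordinate $i$ shows that $J_i$ is $\mu$-strongly convex in $x_i$. □

The convergence statement needs neither the monotonicity conditions of [3–6] nor the contractive best responses of [13].

### 5.2 Linear equations with a P-matrix

Suppose that agent $i$ holds the $i$th equation of $Ax=f$, and that all principal minors of $A$ are positive. Then $\max_iv_i(Av)_i>0$ for every $v\ne0$ [26]. By compactness of the unit sphere, $F(x)=Ax-f$ satisfies (2) on $\mathbb R^n$ for some $\mu$ and $L$. The proof of (4) does not use boundedness of $K$, so we obtain the following.

**Corollary 3** *Under Assumption 2, algorithm (3) with these constants and $K=\mathbb R^n$ satisfies $\|Ax(q2^M)-f\|\le2^{-q}\|Ax(0)-f\|$ for all integers $q\ge0$.*

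The solver of [27] handles all nonsingular matrices, with each agent projecting a full estimate onto its own equations. In (3), an agent changes only its own coordinate and uses its row only to evaluate a residual. Our lower bound uses nonlinear mappings and makes no claim about linear equations.

## 6 Example

Divide the agents into triples, let $K=[-1,1]^n$, and on each triple take

$$F(x)=Ax,\qquad A=\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix}.$$

Clearly $L=4$. To find $\mu$, we may assume by symmetry that a difference vector $v$ has $v_1=\|v\|=1$. There are three cases:

- If $v_2\ge-3/10$, then $v_1(Av)_1\ge1/10$.
- If $v_2<-3/10$ and $v_3\le1/30$, then $v_2(Av)_2>3/50$.
- If $v_3>1/30$, then $v_3(Av)_3>1/10$.

So Assumption 1 holds with $\mu=1/20$ and $\kappa=80$, for any number of triples.

The matrix $A$ has the eigenvalues $(-1\pm3\sqrt3\,\mathrm i)/2$. Hence no positive weighting of the agents makes $F$ monotone, and the solution $x^*=0$ is unstable under the ordinary projection iteration for every constant stepsize. Algorithm (3) converges by Theorem 1. Its prescribed memory is $M=102$, so the guaranteed rate is far too slow for practical use even here.

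## 7 Conclusion

For Lipschitz uniformly P variational inequalities, the condition number and the relative accuracy alone bound the number of evaluations per agent, over any uniformly jointly strongly connected network. In the maximum norm, the best deterministic bound that is uniform in the number of agents lies between $\exp(\Omega(\kappa^{1/6}))$ and $\exp(O(\kappa^{1/2}))$ at constant accuracy. We have not determined the exact exponent. It also remains open whether randomization helps, and whether a bound polynomial in both $\kappa$ and the dimension is possible.
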